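# Existence of zeros and a nested proximal point algorithm for (A, η)-accretive inclusions without contraction conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inclusions $0\in M(x)$ whose resolvents share a Lipschitz constant $K\ge1$. This class contains, after a change of variable, the $(A,\eta)$-accretive inclusions with Lipschitz $A$ and no relaxation term. In a Hilbert space, a bounded sequence of approximate solutions forces an exact solution whenever $K<2$. The same holds for nested countable systems of inclusions, and for these the constant 2 is sharp. For a single inclusion the conclusion can fail for every $K>4$. In any Banach space and for any $K$, if a bounded sequence of approximate solutions exists, a nested two-step proximal algorithm reaches residual $O(n^{-1/(4K)})$ with $n$ evaluations of one resolvent. It converges linearly under a global error bound. No deterministic algorithm guarantees a residual $o(n^{-1/K})$ in $\ell_2$.

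**MSC:** 47H06; 47H10; 47J25; 49J40

**Keywords:** $(A,\eta)$-accretive mapping; uniformly Lipschitz resolvents; system of inclusions; proximal point algorithm; convergence rate

## 1 Introduction

The $(H,\eta)$-monotone operators of Fang, Huang and Thompson [1] and the $(A,\eta)$-accretive mappings of Lan, Cho and Verma [2] carry the resolvent technique beyond monotone problems. Verma [3] and Li and Qiu [4] built hybrid proximal algorithms on them. The resolvents of these mappings are Lipschitz but may expand distances. Results such as those in [1, 2, 4] therefore impose inequalities among the constants that are meant to make an iteration contractive.

**Example 1.1** On $\mathbb C=\mathbb R^2$, let $M(x)=se^{i\varphi}x$, where $\pi/2<\varphi<\pi$ and $0<s<|\cos\varphi|$. This mapping is $\eta$-accretive for $\eta(x,y)=e^{i(\varphi-\pi/2)}(x-y)$, and all its resolvents are $(1/\sin\varphi)$-Lipschitz. Since $\operatorname{Re}(1+se^{i\varphi})^{-1}>1$, the proximal iteration with unit step moves away from the solution. So do its Mann averages.

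**Example 1.2** With identity kernels and single-valued couplings, the resolvent equations studied in [4] correspond to the system

$$0\in F_i(x_1,x_2)+M_i(x_i)\qquad(i=1,2).\tag{1}$$

The hypotheses of [4] restrict the Lipschitz constant of $F_i$ even in its own variable.

We ask what the generalized accretivity gives without any contraction condition. Let $K$ be a common Lipschitz constant of the resolvents. Does a bounded problem have a solution? Can approximate solutions be computed from a single resolvent, and how fast?

For $K=1$ the answers are known. In a Hilbert space, weak cluster points of approximate zeros are zeros [5]. Halpern's iteration has residual $O(1/n)$ [6], which is optimal [7]. Extensions of the proximal method such as [8, 9] replace monotonicity by a quadratic inequality, which is not assumed here.

For $K>1$ the closest existence results concern uniformly Lipschitzian mappings, introduced by Goebel and Kirk [10]. On bounded closed convex sets in a Hilbert space, these have fixed points if $K<\sqrt2$ (Lifshitz [11]) and need not have any if $K=\pi/2$ (Baillon [12]).

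Our main purpose is to show that for resolvents existence persists beyond both constants, for all $K<2$ (Theorem 3.2). The proof moves the argument and the parameter of the resolvent together along a quarter of an ellipse. The constant 2 is sharp for nested systems (Theorem 3.4). For a single inclusion the critical constant lies between 2 and 4 (Theorem 3.5); we do not determine it. Section 4 gives an algorithm that works for every $K$, and Section 5 shows that the best possible exponent of convergence has order $1/K$.

## 2 Preliminaries

Let $X$ be a real Banach space and $H$ a real Hilbert space. Set-valued mappings may have empty values and are identified with their graphs. We write $|Mx|=\inf\{\|v\|:v\in M(x)\}$.

**Definition 2.1** Let $K\ge1$. A mapping $M:X\to2^X$ is *$K$-sectorial* if, for every $\lambda>0$, the mapping $I+\lambda M$ is onto and

$$\|x-x'\|\le K\|x-x'+\lambda(v-v')\|\qquad\text{for all }(x,v),(x',v')\in M.\tag{2}$$

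Equivalently, each resolvent $R_\lambda=(I+\lambda M)^{-1}$ is single-valued and $K$-Lipschitz on $X$. The name comes from the linear theory [13]. In a Hilbert space, (2) says that the angle between $x-x'$ and $v-v'$ is at most $\pi-\arcsin(1/K)$. Thus $K=1$ corresponds to $90^\circ$ and $K=2$ to $150^\circ$.

**Definition 2.2** ([2, 4]) Let $X$ be $q$-uniformly smooth, with generalized duality mapping $J_q$, and let $\eta:X\times X\to X$ satisfy $\|\eta(x,y)\|\le\tau\|x-y\|$.

(i) $A:X\to X$ is *$r$-strongly $\eta$-accretive*, where $r>0$, if $\langle Ax-Ay,J_q\eta(x,y)\rangle\ge r\|x-y\|^q$.

(ii) $M$ is *$\eta$-accretive* if $\langle u-v,J_q\eta(x,y)\rangle\ge0$ for $u\in M(x)$ and $v\in M(y)$.

(iii) $M$ is *$(A,\eta)$-accretive* if it is $\eta$-accretive and $A+\lambda M$ is onto for every $\lambda>0$.

In [2, 4] a relaxation term $-m\|x-y\|^q$ is also allowed in (iii). We take $m=0$ throughout.

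**Lemma 2.3** *Let $X$ and $\eta$ be as in Definition 2.2.*

(i) *Let $A$ be $r$-strongly $\eta$-accretive and $\omega$-Lipschitz, and let $M$ be $(A,\eta)$-accretive. Then $\{(Ax,v):v\in M(x)\}$ is $K$-sectorial with $K=\omega\tau^{q-1}/r$.*

(ii) *Every single-valued $K$-sectorial $M:X\to X$ is $(I,\eta)$-accretive for some $\eta$ with $\tau=1$ and $r=1/K$.*

*Proof* (i) As in [2], pairing with $J_q\eta(x,x')$ gives $r\|x-x'\|\le\tau^{q-1}\|Ax-Ax'+\lambda(v-v')\|$. Now use the Lipschitz continuity of $A$.

(ii) For $x\ne y$, the ray $\{x-y+\lambda(Mx-My):\lambda\ge0\}$ misses the open ball of radius $\|x-y\|/K$ about 0. By separation, some unit functional $f$ satisfies $f(x-y)\ge\|x-y\|/K$ and $f(Mx-My)\ge0$. Since $X$ is reflexive and smooth, we can choose $\eta(x,y)$ with $J_q\eta(x,y)=\|x-y\|^{q-1}f$. □

Let $M$ be $K$-sectorial. Its graph is closed, because $v\in M(x)$ means $x=R_1(x+v)$. The resolvent identity

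$$R_\lambda y=R_{\theta\lambda}\big(\theta y+(1-\theta)R_\lambda y\big)\qquad(\theta>0)\tag{3}$$

shows that $(\lambda,y)\mapsto R_\lambda y$ is locally Lipschitz.

**Remark 2.4** The single-valued Lipschitz mapping $I-R_1$ has graph $\{(x+v,v):v\in M(x)\}$ and resolvents $(I+\lambda R_{1+\lambda})/(1+\lambda)$. It is therefore $K$-sectorial and has the same zeros as $M$.

**Definition 2.5** An *approximate solution sequence* for $M$ is a bounded sequence $(x_n)$ with $|Mx_n|\to0$. Put

$$\phi_M(a)=\lim_{\delta\downarrow0}\operatorname{dist}\big(a,\{x:|Mx|<\delta\}\big).$$

The function $\phi_M$ is finite exactly when such a sequence exists. In that case it is 1-Lipschitz, and $\phi_M(a)$ is the least value of $\lim\|x_n-a\|$ over such sequences. For $K$-sectorial $M$ it vanishes exactly on $M^{-1}(0)$. Comparing $R_\lambda a$ with $x_n=R_\lambda(x_n+\lambda v_n)$, where $v_n\in M(x_n)$ and $v_n\to0$, gives

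$$\|a-R_\lambda a\|\le(K+1)\phi_M(a).\tag{4}$$

## 3 Existence theorem of solutions

The following lemma says that the almost nearest approximate zeros lie on one side of the origin.

**Lemma 3.1** *Let $M$ be $K$-sectorial on $H$ with $K\le2$. Let $w\in M(e)$ and $\Lambda,\varepsilon>0$. Suppose that $\|x\|^2\ge(1-\varepsilon)\|e\|^2$ whenever $|Mx|\le\|w\|+3\|e\|/\Lambda$. Then*

$$\langle R_\Lambda(\Lambda w),e\rangle\ge\Big(\frac{2-K}{3}-4\sqrt\varepsilon\Big)\|e\|^2.$$

*Proof* For $0\le t<1$, set

$$\lambda=\Lambda\sqrt{1-t^2},\qquad x=R_\lambda(te+\lambda w),\qquad v=\frac{te-x}{\lambda}.$$

Then $w+v\in M(x)$. Since $e=R_\lambda(e+\lambda w)$, we have

$$\|x-e\|\le2(1-t)\|e\|,\qquad\|v\|\le\frac{3(1-t)\|e\|}{\lambda}\le\frac{3\|e\|}{\Lambda}.\tag{5}$$

The hypothesis and the inequality $\|e\|^2-\|x\|^2\le2\langle e,e-x\rangle$ give

$$\|e\|^2-\|x\|^2\le\min\{\varepsilon,4(1-t)\}\|e\|^2.\tag{6}$$

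The curves $x$ and $v$ are locally Lipschitz, hence differentiable almost everywhere. Differentiating $x+\lambda v=te$, we obtain

$$u:=x'+\lambda v'=\frac{e-tx}{1-t^2}.$$

Apply (2) to difference quotients, with the parameter $\lambda(K+1)/K$. In the limit this gives $\|x'\|\le\|(K+1)u-x'\|$, that is, $2\langle x',u\rangle\le(K+1)\|u\|^2$. Hence

$$2\langle x',e-tx\rangle\le(K+1)\frac{\|e-tx\|^2}{1-t^2}.\tag{7}$$

Define

$$f(t)=\|x-e\|^2-(1-t)\big(\|x\|^2-\|e\|^2\big).$$

Direct calculation shows that

$$f'=\|x\|^2-\|e\|^2-2\langle x',e-tx\rangle,\qquad\|e-tx\|^2=tf+(1-t)^2\|e\|^2.$$

Let $g(t)=(1-t^2)^{-(K+1)/2}$, so that $g'=(K+1)tg/(1-t^2)$. By (6) and (7),

$$(gf)'\ge-g\Big[(K+1)\frac{1-t}{1+t}+\min\{\varepsilon,4(1-t)\}\Big]\|e\|^2.$$

We have $g\le(1-t^2)^{-3/2}$, and $f=O((1-t)^2)$ by (5). Thus $gf\to0$ as $t\to1$. Moreover,

$$\int_0^1\frac{1-t}{1+t}\,\frac{dt}{(1-t^2)^{3/2}}=\int_0^{\pi/2}\frac{d\sigma}{(1+\cos\sigma)^2}=\frac23,\qquad\int_0^\infty\frac{\min\{\varepsilon,4s\}}{s^{3/2}}\,ds=8\sqrt\varepsilon.$$

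Integration over $[0,1)$ therefore yields

$$2\|e\|^2-2\langle x(0),e\rangle=f(0)\le\Big(\frac23(K+1)+8\sqrt\varepsilon\Big)\|e\|^2.$$

Since $x(0)=R_\Lambda(\Lambda w)$, this is the assertion. □

We call the system

$$0\in M_k(x)\qquad(k=0,1,2,\dots)\tag{8}$$

*nested* if every approximate solution sequence for $M_{k+1}$ is also one for $M_k$. A single inclusion is the case $M_k=M$.

**Theorem 3.2** *Let (8) be a nested system of $K$-sectorial mappings on $H$, and suppose that $\phi=\sup_k\phi_{M_k}$ is finite. If $K<2$, then for every $a\in H$ the system has a solution $x^*$ with*

$$\|x^*-a\|\le\frac{36}{2-K}\,\phi(a).$$

*Proof* Put $\gamma=(2-K)/6$. We claim that for each $a$ there is $b$ such that

$$\|b-a\|\le\frac\gamma3\phi(a),\qquad\phi(b)^2\le\Big(1-\frac{\gamma^2}9\Big)\phi(a)^2.\tag{9}$$

We may assume that $a=0$ and $d:=\phi(0)>0$. By nestedness, the numbers $d_k=\phi_{M_k}(0)$ increase to $d$. Choose $\varepsilon\in(0,1)$ with $(2\gamma-4\sqrt\varepsilon)(1-\varepsilon)\ge\gamma$. Then choose $k$ and $s$ with $d_k>s>\sqrt{1-\varepsilon}\,d$. There is $\delta>0$ such that $|M_kx|<\delta$ implies $\|x\|>s$. Fix $\Lambda>3d/\delta$ and let $z=R_\Lambda0$, where $R_\Lambda$ is the resolvent of $M_k$. By (4), $\|z\|\le3d$.

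Let $l\ge k$, and take an approximate solution sequence $(e_n)$ for $M_l$ with $\|e_n\|\to d_l$. By nestedness there are $w_n\in M_k(e_n)$ with $w_n\to0$. For large $n$,

$$\|w_n\|+3\|e_n\|/\Lambda<\delta,\qquad s^2\ge(1-\varepsilon)\|e_n\|^2,$$

so Lemma 3.1 applies to $M_k$. Since $R_\Lambda(\Lambda w_n)\to z$,

$$\liminf_n\langle z,e_n\rangle\ge(2\gamma-4\sqrt\varepsilon)d_l^2\ge\gamma d^2.$$

The point $b=\gamma z/9$ does not depend on $l$, and

$$\phi_{M_l}(b)^2\le\limsup_n\|e_n-b\|^2\le d^2-\frac{2\gamma^2}9d^2+\frac{\gamma^2}9d^2.$$

Letting $l\to\infty$ proves (9).

Iterating (9) from $a$ gives a sequence whose steps have total length at most

$$\frac{\gamma\phi(a)/3}{1-\sqrt{1-\gamma^2/9}}\le\frac6\gamma\phi(a).$$

Its limit $x^*$ satisfies $\phi(x^*)=0$, because $\phi$ is 1-Lipschitz. Hence $x^*$ solves (8). □

**Corollary 3.3** *Under the hypotheses of Lemma 2.3(i), let $X=H$, $q=2$ and $\omega\tau<2r$. Then $0\in M(x)$ is solvable if and only if $M$ has an approximate solution sequence. If the domain of $M$ is bounded, then $M$ is onto.*

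*Proof* The first assertion follows from Lemma 2.3(i) and Theorem 3.2. For the second, let $w\in H$ and solve $0\in Ax_n+n(M(x_n)-w)$. Then $(x_n)$ is an approximate solution sequence for $M-w$. □

We next show that the constant in Theorem 3.2 cannot be improved. As in Baillon's example [12], the unit ball is pushed onto a sphere in a larger space. Here the displacement must stay parallel to a fixed subspace.

**Theorem 3.4** *On $\ell_2$ there is a nested system of single-valued Lipschitz 2-sectorial mappings which has no solution, although each mapping has a zero of norm 1.*

*Proof* Choose closed subspaces $\ell_2=H_0\supset H_1\supset\cdots$ such that each $H_k\ominus H_{k+1}$ is infinite-dimensional and $\bigcap_kH_k=\{0\}$. Let $P_k$ be the orthogonal projection onto $H_k$. Write

$$H_k=H_{k+1}\oplus V_kH_{k+1}\oplus\mathbb Re_k$$

orthogonally, with $V_k$ a linear isometry and $\|e_k\|=1$. Put

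$$U_k=\tfrac12I+\tfrac{\sqrt3}2V_k,\qquad N_k=U_kH_{k+1}\oplus\mathbb Re_k,\qquad L_k=H_k^\perp\oplus N_k.$$

Let $\Pi_k$ be the projection of $\ell_2$ onto $H_{k+1}$ along $L_k$. It maps $y+V_ky'$ to $y-y'/\sqrt3$. Hence $\|\Pi_k\|=2/\sqrt3$ and $\|\Pi_k-P_{k+1}\|=1/\sqrt3$.

For $y\in H_{k+1}$, let $t=\|y\|$ and $h=\max\{1-t^2,0\}^{1/2}$, and define

$$C_k(y)=y+h^2U_ky+h^3e_k.$$

If $t\ge1$, then $C_k(y)=y$. If $t\le1$, the identity $\|y+cU_ky\|^2=(1+c+c^2)t^2$ gives

$$\|C_k(y)\|^2=(1-h^2)(1+h^2+h^4)+h^6=1.$$

For $0<t<1$, the derivative of $C_k$ in the unit radial direction has squared norm

$$1+(1-3t^2)+(1-3t^2)^2+9t^2(1-t^2)=3.$$

The derivative in a unit direction orthogonal to $y$ is orthogonal to the radial derivative and has squared norm $1+h^2+h^4\le3$. Thus $C_k$ is $\sqrt3$-Lipschitz.

Since $\Pi_kC_k=I$, the mapping $Q_k=C_k\Pi_k$ is a 2-Lipschitz retraction onto $D_k=C_k(H_{k+1})$. Moreover, $Q_ky$ is the only point of $D_k$ in $y+L_k$. So every resolvent of the relation $D_k\times L_k$ equals $Q_k$. By Remark 2.4, $M_k=I-Q_k$ is 2-sectorial, and its zero set $D_k$ contains $e_k$.

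Finally,

$$D_{k+1}\subset\{y\in H_{k+1}:\|y\|\ge1\}\subset D_k,\qquad\operatorname{dist}(y,D_k)\le\|M_ky\|\le3\operatorname{dist}(y,D_k).$$

Hence the system is nested and $\bigcap_kD_k=\emptyset$. □

These mappings can be joined into one, at the cost of a larger constant.

**Theorem 3.5** *For every $K>4$ there is a single-valued Lipschitz $K$-sectorial mapping on $\ell_2$ which has an approximate solution sequence but no zero.*

*Proof* We keep the preceding notation. By Remark 2.4, it suffices to construct a set-valued example.

*Step 1: two families of 4-sectorial relations.* For $0\neq n\in N_{k+1}$, put $\operatorname{Sgn}n=\{n/\|n\|\}$, and let $\operatorname{Sgn}0$ be the closed unit ball of $N_{k+1}$. For $t\ge0$, define

$$\mathcal A_k(t)=\big\{(C_kz,\ \ell+g):z\in H_{k+1},\ \ell\in L_k,\ g\in t\operatorname{Sgn}(z-Q_{k+1}z)\big\}.$$

The equation $y=C_kz+\lambda(\ell+g)$ is solvable for $\ell$ exactly when $\Pi_ky=z+\lambda g$. Adding an element of $N_{k+1}$ to $z$ does not change $Q_{k+1}z$. It follows that the resolvent of $\mathcal A_k(t)$ is $C_kS\Pi_k$, where

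$$Sz=z-\pi(z-Q_{k+1}z)$$

and $\pi$ is the metric projection onto the ball of radius $\lambda t$ in $N_{k+1}$.

We check that $S$ is 2-Lipschitz on $H_{k+1}$. Write $z=p+n$ with $n\in N_{k+1}$ and $p\perp N_{k+1}$. Then $Q_{k+1}z=p+\Phi(p)$ with $\Phi(p)\in N_{k+1}$. Let $\Delta$ denote increments between two points. Since $Q_{k+1}$ is 2-Lipschitz, $\|\Delta\Phi\|^2\le3\|\Delta p\|^2$. The increment $c$ of $\pi(n-\Phi(p))$ satisfies $\|c\|^2\le\langle c,\Delta n-\Delta\Phi\rangle$. Therefore

$$\|\Delta n-c\|^2\le\|\Delta n\|^2-2\langle c,\Delta\Phi\rangle-\|c\|^2\le\|\Delta n\|^2+\|\Delta\Phi\|^2,$$

and $\|\Delta S\|^2\le4\|\Delta p\|^2+\|\Delta n\|^2$. Hence $\mathcal A_k(t)$ is sectorial with constant $\sqrt3\cdot2\cdot2/\sqrt3=4$.

For $0\le s\le1$, put $\Pi_k^s=(1-s)\Pi_k+sP_{k+1}$ and

$$\mathcal B_k(s)=D_{k+1}\times\{v:\Pi_k^sv\in N_{k+1}\}.$$

Its resolvents all equal $Q_{k+1}\Pi_k^s$, so it is also 4-sectorial. We have $\mathcal B_k(1)=\mathcal A_{k+1}(0)$. Furthermore, $\mathcal A_k(t)$ and $\mathcal B_k(0)$ contain the same pairs $(x,v)$ with $\|\Pi_kv\|<t$. Indeed, for a pair in $\mathcal A_k(t)$ this inequality forces $z\in D_{k+1}$ and $x=z$.

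*Step 2: joining the families.* Fix $0<\varepsilon<1/4$. Let $\rho_0=1$, $\sigma_k=\varepsilon\rho_k/4$ and $\rho_{k+1}=\sigma_k\exp(-1/\varepsilon)$. Define

$$G(\rho)=\begin{cases}\mathcal A_0(0),&\rho\ge1,\\ \mathcal A_k\big(\varepsilon(\rho_k-\rho)\big),&\sigma_k<\rho\le\rho_k,\\ \mathcal B_k\big(\varepsilon\ln(\sigma_k/\rho)\big),&\rho_{k+1}\le\rho\le\sigma_k.\end{cases}$$

Since $\varepsilon(\rho_k-\sigma_k)\ge3\sigma_k$, the two formulas at $\rho=\sigma_k$ contain the same pairs with $\|v\|\le2\sigma_k$. Let

$$M=\{(x,v):v\ne0,\ (x,v)\in G(\|v\|)\}.$$

Then $M$ has no zero. On the other hand, $(e_k,\rho_ke_k)\in M$, so $(e_k)$ is an approximate solution sequence.

Suppose that $(x,v)\in G(\rho)$ and $\|v\|\le\rho\le\rho'$. We claim that

$$(x,\tilde v)\in G(\rho')\quad\text{for some }\tilde v\text{ with }\|\tilde v-v\|\le\varepsilon(\rho'-\rho).\tag{10}$$

On an $\mathcal A$-interval, rescale $g$. On a $\mathcal B$-interval, with $s,s'$ corresponding to $\rho,\rho'$, take $\tilde v=v-(\Pi_k^{s'}-\Pi_k^s)v$. Then $\Pi_k^{s'}\tilde v=\Pi_k^sv$, and the change is at most $\varepsilon\rho\ln(\rho'/\rho)\le\varepsilon(\rho'-\rho)$. In both cases $\|\tilde v\|\le\rho'$, so these steps can be chained across the junctions. This proves (10).

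Take two pairs in $M$ and apply (10) to move the one with smaller $\|v\|$ into the relation $G(\rho')$ containing the other. Its second component changes by at most $\varepsilon\|\Delta v\|$. With $\Delta y=\Delta x+\lambda\Delta v$, we obtain

$$\|\Delta x\|\le4\|\Delta y\|+4\varepsilon\lambda\|\Delta v\|\le(4+4\varepsilon)\|\Delta y\|+4\varepsilon\|\Delta x\|.$$

So (2) holds with constant $(4+4\varepsilon)/(1-4\varepsilon)$, which is at most $K$ for small $\varepsilon$.

*Step 3: surjectivity.* Fix $y$ and $\lambda$, and let $(x(\rho),v(\rho))\in G(\rho)$ solve $x+\lambda v=y$. The resolvent formulas and the agreement at the junctions show that $\min\{\|v(\rho)\|,2\rho\}$ is continuous. For large $\rho$ we have $\|v(\rho)\|<\rho$. For large $k$ we have $\|v(\rho_k)\|>\rho_k$, because

$$\lambda\|v(\rho_k)\|\ge\operatorname{dist}(y,D_k)\ge1-\|P_ky\|\to1.$$

Hence $\|v(\rho)\|=\rho$ for some $\rho$, and $I+\lambda M$ is onto. □

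By Lemma 2.3(ii), the mappings in Theorems 3.4 and 3.5 are $(I,\eta)$-accretive with $\tau/r=K$.

## 4 Nested proximal algorithm

Now let $X$ be any real Banach space and let $M$ be $K$-sectorial, with $K\ge1$ arbitrary. We compute a resolvent with a large parameter by applying two-step schemes recursively. Nested iterations were used for Lipschitz monotone equations by Gaponenko [14]. The recursion also resembles analytic continuation along a chain of discs [15].

**Algorithm 4.1** Put $\theta=1-1/(5K)$ and $\lambda_k=\theta^{-k}$.

*Step 1:* Set $T_0(y,x)=R_1y$.

*Step 2:* Given $T_k$, define $T_{k+1}(y,x)$ by

$$y'=\theta y+(1-\theta)x,\qquad u=T_k(y',x),\qquad T_{k+1}(y,x)=T_k(y',u).$$

*Step 3:* Given a starting point $a$, let $S_k(a)$ be the result of applying $T_k(a,\cdot)$ to $a$ exactly $k$ times.

Computing $S_k(a)$ takes at most $k2^k\le4e^{4k/5}$ evaluations of $R_1$.

**Lemma 4.2** *For all $k$, $x$ and $y$,*

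$$\|T_k(y,x)-R_{\lambda_k}y\|\le\tfrac12\|x-R_{\lambda_k}y\|.\tag{11}$$

*Consequently, $\|S_k(a)-R_{\lambda_k}a\|\le2K\theta^k\phi_M(a)$. Both conclusions remain true if $T_0$ is any mapping satisfying (11) for $k=0$.*

*Proof* Assume (11) for $k$, and put $\bar x=R_{\lambda_{k+1}}y$ and $\hat x=R_{\lambda_k}y'$. By (3),

$$\|\hat x-\bar x\|\le K(1-\theta)\|x-\bar x\|=\tfrac15\|x-\bar x\|.$$

Therefore

$$\|T_{k+1}(y,x)-\bar x\|\le\tfrac14\|x-\hat x\|+\|\hat x-\bar x\|\le\big(\tfrac14\cdot\tfrac65+\tfrac15\big)\|x-\bar x\|=\tfrac12\|x-\bar x\|.$$

The bound for $S_k$ follows from (4) and $\theta\ge1/2$. □

## 5 Convergence of Algorithm 4.1

**Theorem 5.1** *Let $M$ be $K$-sectorial on a real Banach space $X$, and let $a\in X$.*

(i) *Suppose that $\phi_M(a)<\infty$. For $n\ge1$, let $k$ be the largest integer with $k2^k\le n$. Then $x=S_k(a)$ satisfies*

$$\|x-R_1x\|\le12K^2\phi_M(a)\,n^{-1/(4K)}.$$

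(ii) *Suppose that $Z=M^{-1}(0)\ne\emptyset$ and that $\operatorname{dist}(x,Z)\le\kappa|Mx|$ for all $x$ and some $\kappa\ge1$. Put $k=\lceil5K\ln(8K\kappa)\rceil$, $a_0=a$ and $a_{j+1}=S_k(a_j)$. Then $(a_j)$ converges to some $x^*\in Z$, with*

$$\|a_j-x^*\|\le8K\,2^{-j}\operatorname{dist}(a,Z).$$

*Each step takes at most $9(8K\kappa)^{4K}$ evaluations of $R_1$.*

*Proof* Let $\bar x=R_{\lambda_k}a$ and $\bar v=\theta^k(a-\bar x)\in M(\bar x)$. By (4) and Lemma 4.2, both $\|\bar v\|$ and $\|S_k(a)-\bar x\|$ are at most $2K\theta^k\phi_M(a)$.

(i) Since $\bar x=R_1(\bar x+\bar v)$,

$$\|x-R_1x\|\le(K+1)\|x-\bar x\|+K\|\bar v\|\le6K^2\theta^k\phi_M(a).$$

Also $n<(k+1)2^{k+1}\le9e^{4k/5}$, so $\theta^k\le e^{-k/(5K)}\le2n^{-1/(4K)}$.

(ii) Put $d=\operatorname{dist}(a,Z)\ge\phi_M(a)$. Then

$$\operatorname{dist}(S_k(a),Z)\le\|S_k(a)-\bar x\|+\kappa\|\bar v\|\le4K\kappa\theta^kd\le d/2,$$

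and $\|S_k(a)-a\|\le4Kd$. Apply these bounds at each $a_j$ and sum, noting that $Z$ is closed. The cost per step is at most $4e^{4k/5}\le9(8K\kappa)^{4K}$. □

For the system (1), only the cross-couplings now need to be small.

**Corollary 5.2** *Let $X$ be $q$-uniformly smooth. For $i=1,2$, assume the following.*

(a) *$\|\eta_i(x,y)\|\le\tau_i\|x-y\|$, the identity is $r_i$-strongly $\eta_i$-accretive, and $M_i$ is $(I,\eta_i)$-accretive.*

(b) *$F_i:X\times X\to X$ is Lipschitz, $\mu_i$-strongly $\eta_i$-accretive in $x_i$, and $\nu_i$-Lipschitz in the other variable.*

*If $(\tau_1\tau_2)^{q-1}\nu_1\nu_2<\mu_1\mu_2$, then (1) has a unique solution. For small $\rho>0$, the iteration of Theorem 5.1(ii) converges linearly to it when*

$$T_0(y,x)=\big((I+\rho M_i)^{-1}(y_i-\rho F_i(x))\big)_{i=1,2}.$$

*Proof* Let $\mathbf M(x)=(F_i(x)+M_i(x_i))_i$. Choose $d_1,d_2>0$ and $\psi<1$ with $\tau_i^{q-1}\nu_id_j\le\psi\mu_id_i$ for $j\ne i$. Give $X\times X$ the norm $\max_i\|x_i\|/d_i$.

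Take two pairs in $\mathbf M$ with $\Delta x\ne0$, and let $i$ attain the maximum in $\|\Delta x\|$. Pairing the $i$th component with $J_q\eta_i(x_i,x_i')$ gives

$$\|\Delta x+\lambda\Delta v\|\ge(K^{-1}+c\lambda)\|\Delta x\|,\tag{12}$$

where $K=\max_i\tau_i^{q-1}/r_i$ and $c=(1-\psi)\min_i\mu_i\tau_i^{1-q}$.

For all small $\rho$, the mapping $T_0(y,\cdot)$ is a $\frac12$-contraction whose fixed point solves $y\in x+\rho\mathbf M(x)$. Whenever $R_\lambda$ is everywhere defined, $x\mapsto R_\lambda(\theta y+(1-\theta)x)$ is a $\frac15$-contraction whose fixed point is $R_{\lambda/\theta}y$. Hence $\mathbf M$ is $K$-sectorial.

By (12), $R_\lambda$ is a contraction for large $\lambda$, so $\mathbf M$ has a unique zero $x^*$. Letting $\lambda\to\infty$ in (12) gives $c\|x-x^*\|\le|\mathbf Mx|$. Now apply Lemma 4.2 and Theorem 5.1(ii) to $\rho\mathbf M$. □

Finally, the exponent in Theorem 5.1(i) is optimal up to a factor of 4. The proof combines Nemirovsky's method for linear equations [16] with a Markov inequality at a corner, of the type due to Szegő [17].

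**Theorem 5.3** *Let $K\ge1$, $n\ge1$ and $\alpha=\frac2\pi\arcsin\frac1K$, so that $\alpha\le1/K$. For every deterministic algorithm on $\ell_2$ that makes $n$ evaluations of $R_1$, there is a $K$-sectorial mapping with a zero of norm 1 for which the output $x$ satisfies*

$$\|x-R_1x\|\ge n^{-\alpha}/24.$$

*Proof* Let $\Omega$ be the closure of $\{z/(1+z):z\neq0,\ |\arg z|\le\pi-\alpha\pi/2\}$. It is compact, and

$$|1-\zeta|\le K|1-\zeta+\lambda\zeta|\qquad(\zeta\in\Omega,\ \lambda>0).\tag{13}$$

Let $p$ be a polynomial of degree at most $m=n+1$ with $|p|\le1$ on $\Omega$. For $\zeta\notin\Omega$, put $w=(\zeta/(\zeta-1))^{1/\alpha}$. The function $(1-w)/(1+w)$ maps the exterior of $\Omega$ conformally onto the unit disc and vanishes at infinity. By the maximum principle,

$$|p(\zeta)|\le\Big|\frac{1+w}{1-w}\Big|^m.$$

If $|\zeta|=\frac12(2m)^{-\alpha}$, then $|w|\le1/(2m)$, so $|p|\le3$ on this circle. Cauchy's estimate gives $|p'(0)|\le6(2m)^\alpha\le24n^\alpha$.

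By the Hahn–Banach and Riesz theorems, $p\mapsto p'(0)$ is represented on these polynomials by a measure on $\Omega$ of total variation at most $24n^\alpha$. Normalizing its variation gives a probability measure $\mu$ such that

$$|p'(0)|\le24n^\alpha\|p\|_{L^2(\mu)}\qquad(\deg p\le n+1).\tag{14}$$

Regard $E=L^2(\mu;\mathbb C)$ as a real Hilbert space. For a linear isometry $V:E\to\ell_2$, define

$$R_1x=x-V\big[\zeta\,(V^*x-1)\big],\qquad M=\{(R_1x,\ x-R_1x):x\in\ell_2\}.$$

Up to a translation, the resolvents of $M$ act as multiplication by $(1-\zeta)/(1-\zeta+\lambda\zeta)$ on $VE$ and as the identity on $(VE)^\perp$. By (13), $M$ is $K$-sectorial. The unit vector $V1$ is a zero.

Let $E_j$ be the real span of $\zeta,\dots,\zeta^j$, with $E_0=\{0\}$. We construct $V$ while the algorithm runs. After the $j$th query $x_j$, define $V$ on $E_j\ominus E_{j-1}$ with range orthogonal to $VE_{j-1}$ and to $x_1,\dots,x_j$. After the output $x_{n+1}$, extend $V$ to $E_n^\perp$ with range orthogonal to $VE_n$ and to all the $x_j$.

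Then $V^*x_j\in E_{j-1}$, so the $j$th answer depends only on the part of $V$ already defined. Finally, $x_{n+1}-R_1x_{n+1}=Vp$, where $p=\zeta(V^*x_{n+1}-1)$ is represented by a polynomial of degree at most $n+1$ with $p'(0)=-1$. Inequality (14) completes the proof. □

**Remark 5.4** Two constants remain undetermined: the existence threshold for a single inclusion, which lies in $[2,4]$, and the best convergence exponent, which lies in $[1/(4K),1/K]$. The relaxed case $m>0$ and the set-valued couplings of [4] are not treated here.
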